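# Optimal Information-Theoretic Bounds on Generalization Error for Interactive Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a distributed learning algorithm can overfit, given how much its clients reveal. There are $K$ clients with $n$ i.i.d. samples each. They interact with a server for any number of rounds and reveal $R$ nats per client on average. Existing general bounds on the generalization error are of order $\sqrt{R/n}$, and decay with $K$ has been derived from special properties of model averaging. We show that the distributed architecture alone causes such a decay. Over all protocols, aggregation rules and losses with values in $[0,1]$, the largest expected generalization error is, up to universal constants,

$$\min\left\{1,\ \sqrt{\frac{R}{nK}}+\frac{R}{n\log(e+KR/n)}\right\}.$$

One round suffices to attain it. When $R$ bounds the length of the messages, the same rate holds with probability $1-\delta$ after adding $\sqrt{\log(1/\delta)/(nK)}$. We apply the bounds to support vector machines (SVM) with nonlinear aggregation and to federated stochastic gradient Langevin dynamics (SGLD) with any number of local steps.

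## 1 Introduction

An algorithm that extracts little from its training set cannot overfit it by much. This principle has been made precise through mutual information [1, 2, 3], conditional mutual information (CMI) [4] and lossy compression [5]. In each case, a complexity of $\mathcal I$ nats on $N$ samples gives a generalization error of order at most $\sqrt{\mathcal I/N}$. For centralized algorithms this order is optimal.

Now suppose that $K$ clients hold $n$ samples each and reveal $R$ nats each. The principle gives $\sqrt{R/n}$, whatever the value of $K$. The general bound of Yagli et al. [6] has this form, as does the CMI bound of Kavian et al. [7, Theorem 1]. Sefidgaran, Chor and Zaidi [8] argued that distributed learning should generalize better than centralized learning by a factor close to $\sqrt K$. They obtained bounds decaying with $K$ for averaged SVMs, and for federated SGLD with one local step per round. The first result uses the weight $1/K$ of a client in an average, and the second uses the addition of Gaussian noises. Related gains in [9, 10] also rely on averaging, together with Bregman, Lipschitz or strongly convex losses. For several rounds, the bounds of [11, 12] grow with the number of rounds. It has therefore been unclear whether the gain belongs to distributed learning or only to averaging, and whether it survives interaction.

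In this work, we prove that the gain holds for every interactive protocol. Let $\varepsilon_0$ be the classical mutual information bound applied to the full transcript. Then

$$|\mathbb E[\operatorname{gen}]|\le \frac{\varepsilon_0}{\sqrt K}+\varepsilon_0^2 .$$

Nothing is assumed about the local algorithms, the aggregation rule or the number of rounds. The loss only needs to be bounded. Our main result, Theorem 1, is an exponential moment inequality in which the complexity term is divided by $K$. Theorem 2 gives in-expectation bounds, including a CMI version. Theorem 3 shows that the resulting rate is optimal for all $n$, $K$ and $R$, and that it is attained in one round. Hence, at a given amount of revealed information, interaction changes the worst case by at most a constant factor. Regarding mini-batches as clients, we also improve the usual information-theoretic bounds for centralized SGLD.

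We borrow from two areas. The product structure of transcripts, and the comparison between changing one player's input and changing all of them, are standard in communication complexity [13, 14, 15]. A logarithm like ours appears in the information cost of the multiparty AND function [16]. Our tail bound rests on a tilted form of reverse hypercontractivity [17, 18], proved here from scratch. The untilted form was used for many-player agreement in [19] and for converse theorems in [20].

The closest phenomena we know are privacy amplification by shuffling [21, 22] and generalization through hidden subsampling [23]. The former needs locally private messages, and the latter hides which samples were queried. Here, messages may be deterministic and their senders are known.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. Logarithms are natural. The Kullback–Leibler divergence is $D_{KL}$, and $\mathrm{kl}(a\|b)$ is its value for two Bernoulli laws. We use the nonnegative convex functions

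$$\phi(x)=x\log x-x+1,\qquad \psi(y)=y-\log(1+y).$$

They satisfy $\phi(x)\le(x-1)^2$ and $\psi(y)\le y^2/(1+y)$. Moreover, $\psi(y)\le y^2$ for $y\ge-1/2$. All spaces are standard Borel and all maps are measurable.

## 2 Preliminaries and problem setup

Client $i\in[K]$ holds $S_i=(Z_{i,1},\dots,Z_{i,n})$. All $N=nK$ samples are independent with a common law $\mu$ on $\mathcal Z$, and $S=(S_1,\dots,S_K)$. For a loss $\ell:\mathcal Z\times\mathcal W\to[0,1]$, let $\mathcal L(w)$ and $\sigma^2(w)$ be the mean and variance of $\ell(Z,w)$ under $Z\sim\mu$. As in [8],

$$\operatorname{gen}(S,w)=\mathcal L(w)-\frac1N\sum_{i,j}\ell(Z_{i,j},w).$$

If the output $\overline W$ is a function of a random variable $\Pi$, then [2, Theorem 1] gives

$$|\mathbb E[\operatorname{gen}(S,\overline W)]|\le\varepsilon_0:=\sqrt{I(S;\Pi)/(2N)}.\tag{1}$$

**Problem setup.** A *protocol* starts from a public seed $\omega$ and private seeds $\omega_1,\dots,\omega_K$, which are independent of each other and of the data. It runs for an arbitrary finite number of steps.

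At step $t$, the public seed and the earlier messages determine a client $i_t$. This client sends a message $M_t$ with density $p_t(\cdot\mid\omega,M_1,\dots,M_{t-1},S_{i_t},\omega_{i_t})$ with respect to a $\sigma$-finite measure $\xi_t$, such as counting or Lebesgue measure. The *transcript* is $\Pi=(\omega,M_1,M_2,\dots)$. The server's broadcasts and the final model $\overline W$ are arbitrary functions of the transcript available when they are computed.

Let $\xi$ be the product of the law of $\omega$ and the measures $\xi_t$. Grouping the factors $p_t$ by client and integrating out the private seeds shows that, for every $s\in\mathcal Z^N$, the transcript has a probability density with respect to $\xi$ of the form

$$p(\pi\mid s)=\prod_{i\in[K]}g_i(\pi,s_i).\tag{2}$$

This is the only property of protocols that we use.

A *prior* is a probability density $Q$ with respect to $\xi$. Its information density is

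$$\imath=\log\frac{p(\Pi\mid S)}{Q(\Pi)}.$$

A protocol has *length at most $KR$* if $\imath\le KR$ almost surely for some prior. This holds with a uniform prior when the messages are discrete and, for each public seed, at most $e^{KR}$ message sequences can occur. It implies $I(S;\Pi)\le KR$.

Finally, for $R>0$ we set $\zeta=KR/n$ and

$$\Delta=\sqrt{\frac R{nK}}+\frac{R}{n\log(e+KR/n)}=\frac1K\left(\sqrt\zeta+\frac{\zeta}{\log(e+\zeta)}\right).$$

## 3 Bounds on the generalization error of interactive protocols

### 3.1 Tail bound

**Theorem 1.** *Consider any protocol, any prior and any $\delta\in(0,1)$.*

*i) Let $0<\lambda\le1/6$ and $\kappa=\max\{3\lambda,1/(2K)\}$. Then*

$$\mathbb E\exp\Big(\lambda N\operatorname{gen}(S,\overline W)-7\lambda^2N\sigma^2(\overline W)-\kappa\,\imath\Big)\le1 .$$

*ii) If the protocol has length at most $KR$, then with probability at least $1-\delta$,*

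$$\operatorname{gen}(S,\overline W)\le3\sqrt{\frac{R+\log(1/\delta)}{nK}}+\frac{3R}{n}.$$

*iii) Under the same assumption, and for a universal constant $C$, with probability at least $1-\delta$,*

$$\operatorname{gen}(S,\overline W)\le C\left(\Delta+\sqrt{\frac{\log(1/\delta)}{nK}}\right).$$

The proof is in Appendix A.1. Lower tails follow by replacing $\ell$ with $1-\ell$.

The classical change of measure gives part i) with $\kappa=1$. For comparison with part ii), a union bound over transcripts has $KR$ in place of $R$ under the square root. The tail bound of [8, Theorem 3] divides both its rate term and $\log(1/\delta)$ by $n$.

The idea is to run the protocol on artificial datasets in which the clients share a few points. Biasing only the shared points biases all $K$ datasets at once, so the cost of this bias is paid once. By (2), each client then contributes its own gain in likelihood. An overfitting transcript thus becomes much more likely under the artificial law. Since probabilities under that law also sum to one, such transcripts must be rare under the true law.

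**Remark 1.** Part i) also gives a data-dependent bound of PAC-Bayes type. Let $D_S=\mathbb E[\imath\mid S]=D_{KL}(P_{\Pi|S}\|Q)$. By the inequalities of Markov and Jensen, with probability at least $1-\delta$ over $S$,

$$\mathbb E[\operatorname{gen}\mid S]\le7\lambda\,\mathbb E[\sigma^2(\overline W)\mid S]+\frac{D_S/(2K)+\log(1/\delta)}{\lambda N}+\frac{3D_S}{N}.$$

### 3.2 In-expectation bound

Recall the CMI construction of [4]. A supersample $\tilde S$ consists of $N$ pairs of independent draws from $\mu$. Independent uniform bits $\mathbf U$ select one element of each pair to form $S$.

**Theorem 2.** *Consider any protocol.*

*i) If $I(S;\Pi)\le KR$, then*

$$|\mathbb E[\operatorname{gen}(S,\overline W)]|\le\min\left\{\sqrt{\frac R{2nK}}+\frac R{2n},\ 4\Delta\right\}.$$

*In particular, the left side is at most $\varepsilon_0/\sqrt K+\varepsilon_0^2$, with $\varepsilon_0$ as in (1).*

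*ii) If $I(\mathbf U;\Pi\mid\tilde S)\le KR$, then*

$$|\mathbb E[\operatorname{gen}(S,\overline W)]|\le2\sqrt{\frac R{nK}}+\frac{4R}n .$$

The proof is in Appendix A.2. Part ii) should be compared with the one-round bound $\sqrt{2R/n}$ of [7, Theorem 1].

Noiseless real-valued messages may carry infinite information. They can be handled by lossy compression, following [5, 8]. For an arbitrary algorithm with output $\overline W$, define

$$\mathfrak{RD}_K(\epsilon)=\inf\frac1K I(S;\hat\Pi)\quad\text{subject to}\quad\mathbb E[\operatorname{gen}(S,\overline W)-\operatorname{gen}(S,\hat W)]\le\epsilon .$$

The infimum is over protocols with transcript $\hat\Pi$ and output $\hat W$. The output $\hat W$ may be evaluated with a different $[0,1]$-valued loss. Applying Theorem 2 to each such protocol gives

$$\mathbb E[\operatorname{gen}(S,\overline W)]\le\sqrt{\frac{\mathfrak{RD}_K(\epsilon)}{2nK}}+\frac{\mathfrak{RD}_K(\epsilon)}{2n}+\epsilon.\tag{3}$$

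In [8, Theorem 4], one chooses between a total rate divided by $nK$ and a per-client rate divided by $n$. The leading term of (3) has a per-client rate divided by $nK$. The rates are defined differently, so (3) does not subsume that theorem.

### 3.3 Tightness

**Theorem 3.** *Let $n,K\ge1$ and $R>0$. In each part below, the distribution and the $\{0,1\}$-valued loss may depend on $n$, $K$ and $R$.*

*i) There is a one-round protocol, with identical local algorithms and plain averaging, such that $I(S;\Pi)\le KR$ and*

$$\mathbb E[\operatorname{gen}(S,\overline W)]\ge\tfrac1{17}\min\{1,\Delta\}.$$

*ii) As $\zeta\to0$, there are one-round protocols with $I(S;\Pi)\le KR$ and $\mathbb E[\operatorname{gen}]\ge(1-o(1))\sqrt{R/(2nK)}$.*

*iii) If $KR\ge1$, there is a deterministic one-round protocol of length at most $KR$ with $\mathbb E[\operatorname{gen}]\ge c\min\{1,\Delta\}$, where $c>0$ is universal.*

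The proof is in Appendix A.3. Part i) and Theorem 2 give the characterization stated in the abstract. Part ii) shows that the leading constant in Theorem 2 i) is exact. Part iii) shows that the term $\Delta$ in Theorem 1 iii) is needed. The confidence term there is needed even for a fixed hypothesis.

Apply part i) to a single client that holds all $N$ samples and reveals $KR$ nats. It shows that a centralized algorithm can have generalization error of order $\sqrt{R/n}$ when $R\le n$. Thus, for $KR\le n$, the centralized and distributed worst cases differ by a factor of order exactly $\sqrt K$, at equal data and equal total information.

**Remark 2.** Some homogeneity is necessary. If the clients' distributions have disjoint supports, the server can use client $i$'s model on client $i$'s support. The generalization error is then the average of the local ones, which can be of order $\sqrt{R/n}$.

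## 4 Distributed support vector machines with nonlinear aggregation

Let $Z=(X,Y)\in\mathbb R^d\times\{-1,+1\}$ with $\|X\|\le B$. Each client runs an arbitrary local algorithm and returns $W_i$ with $\|W_i\|\le1$. For a fixed function $F:\mathbb R^K\to\mathbb R$, the server predicts with the sign of

$$f(x)=F(\langle x,W_1\rangle,\dots,\langle x,W_K\rangle).$$

For a margin $\theta>0$, let $\operatorname{gen}_\theta$ be the population probability of $\{Yf(X)<0\}$ minus the training frequency of $\{Yf(X)<\theta\}$.

**Theorem 4.** *In every dimension $d$,*

$$\mathbb E[\operatorname{gen}_\theta]\le\sqrt{\frac R{2nK}}+\frac R{2n}+\frac2{nK},$$

*where one may take*

*i) $R=4B^2\log(2nK^2)/\theta^2$ if $F$ is $1$-Lipschitz for the $\ell_\infty$ norm;*

*ii) $R=4B^2\log(2nK)/(K\theta^2)$ if $F$ is the mean.*

The proof is in Appendix A.4. Part i) covers the median, trimmed means and the maximum. Under such rules one client can move the score by a constant, so the $1/K$ sensitivity used in [8] is unavailable. The leading term nevertheless has the centralized order $B/(\theta\sqrt{nK})$, up to a logarithm.

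For $\theta\le B$ and $n\ge B^2\log(2nK)/\theta^2$, part ii) recovers the rate $\tilde{\mathcal O}(B/(\theta K\sqrt n))$ of [8, Theorem 5]. It also separates that rate's factor $1/K$ into two parts. One factor $1/\sqrt K$ comes from the tolerance of averaging to independent noise. The other is shared by all protocols.

## 5 Federated SGLD with local steps

Each client splits its data into $m$ fixed mini-batches of equal size. Enumerate all local steps of all clients by $t$. Step $t$ starts from a point $w_t$, computes the gradient $G_t$ of a surrogate loss at $w_t$ on one mini-batch, and produces

$$M_t=w_t-\eta_tG_t+\sqrt{2\eta_t/\beta_t}\,V_t .$$

The $V_t$ are independent standard Gaussian vectors, and $\eta_t,\beta_t>0$ are deterministic. The client, the mini-batch and $w_t$ may be any functions of a public seed and the earlier $M_{t'}$. The final model may be any function of the seed and all the $M_t$. This includes multiple local steps, partial participation, momentum and robust aggregation.

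**Theorem 5.** *Let $v_t=\mathbb E\|G_t-\mathbb E[G_t\mid\omega,M_1,\dots,M_{t-1}]\|^2$ and $\mathcal E=\frac1{8nK}\sum_t\beta_t\eta_tv_t$. For every loss with values in $[0,1]$,*

$$|\mathbb E[\operatorname{gen}(S,\overline W)]|\le\sqrt{\frac{\mathcal E}{Km}}+\mathcal E .$$

The proof is in Appendix A.5. Note that $v_t$ is at most the unconditional variance of $G_t$.

For one local step and plain averaging, [8, Theorem 6] gives $\sqrt{\mathcal E/K}$ when all mini-batches contribute equally, with unconditional variances in $\mathcal E$. Theorem 5 removes both restrictions. In that special case it is also smaller when $\mathcal E\ll1/K$ and $m\gg1$.

For $K=1$, the trajectory-based bounds of [24, 25] have the form $\sqrt{\mathcal E}$. Theorem 5 replaces this by $\sqrt{\mathcal E/m}+\mathcal E$, which is at most twice its square once $m\ge1/\mathcal E$. Stability bounds of order $1/N$ are known for SGLD under bounded gradients and fresh random sampling [26]. Theorem 5 needs neither assumption.

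## 6 Concluding remarks

We determined the worst-case generalization error of homogeneous distributed learning as a function of the information that the clients reveal. The $\sqrt K$ gain suggested in [8] holds for every aggregation rule and any number of rounds, until $KR$ reaches $n$. Beyond that point, the worst protocols memorize individual samples, and the error is of order $R/(n\log(e+KR/n))$.

Our results assume a bounded loss, and they measure the information in the whole transcript. They bound the gap between population and empirical risk, and do not imply a smaller population risk. Natural next questions concern unbounded losses, and secure aggregation, where only sums of messages are revealed and (2) fails.

## References

[1] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[2] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

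[3] Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. IEEE JSAIT, 2020.

[4] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[5] M. Sefidgaran, A. Gohari, G. Richard and U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. COLT, 2022.

[6] S. Yagli, A. Dytso and H. V. Poor. Information-theoretic bounds on the generalization error and privacy leakage in federated learning. SPAWC, 2020.

[7] M. Kavian, R. Chor, M. Sefidgaran and A. Zaidi. Heterogeneity matters even more in distributed learning: study from generalization perspective. arXiv:2503.01598.

[8] M. Sefidgaran, R. Chor and A. Zaidi. Rate-distortion theoretic bounds on generalization error for distributed learning. NeurIPS, 2022.

[9] L. P. Barnes, A. Dytso and H. V. Poor. Improved information theoretic generalization bounds for distributed and federated learning. ISIT, 2022.

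[10] Z. Wang, C. Long and Y. Mao. Generalization in federated learning: a conditional mutual information framework. ICML, 2025.

[11] M. Sefidgaran, R. Chor, A. Zaidi and Y. Wan. Lessons from generalization error analysis of federated learning: you may communicate less often! ICML, 2024.

[12] M. Kavian, M. Sefidgaran, Y. Attia El Hili, M. Tiomoko and A. Zaidi. On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686.

[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[14] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.

[15] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

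[16] M. Braverman and R. Oshman. On information complexity in the broadcast model. PODC, 2015.

[17] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

[18] E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. GAFA, 2013.

[19] E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. Israel J. Math., 2006.

[20] J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. Math. Stat. Learn., 2020.

[21] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar and A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA, 2019.

[22] V. Feldman, A. McMillan and K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

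[23] G. Blanc. Subsampling suffices for adaptive data analysis. STOC, 2023.

[24] A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[25] H. Wang, Y. Huang, R. Gao and F. Calmon. Analyzing the generalization capability of SGLD using properties of Gaussian channels. NeurIPS, 2021.

[26] W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. COLT, 2018.

[27] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.

## A Proofs

Appendices A.1–A.5 prove the theorems. Appendices A.6 and A.7 prove the two lemmas used for Theorem 1.

### A.1 Proof of Theorem 1

Fix $\kappa\in(0,1/2]$ and put $q=1-\kappa$. Write $\|g\|_{q,\nu}=(\int g^q\,d\nu)^{1/q}$. Let $\mathcal N$ be a family of probability measures $\nu=(1+u)\mu$ on $\mathcal Z$.

A *mediator for $\mathcal N$ with error $c\ge0$* consists of a Markov kernel $\mathsf T$ from a space $\mathcal U$ to $\mathcal Z$, a law $\rho$ on $\mathcal U$, and laws $\rho_\nu$ on $\mathcal U$, such that

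$$\int\log(\mathsf Tg)\,d\rho_\nu\ge\log\|g\|_{q,\nu}-c\tag{4}$$

for every $\nu\in\mathcal N$ and every positive $g$ bounded away from $0$ and $\infty$. The kernel $\mathsf T$ and the law $\rho$ must not depend on $\nu$. The *cost* of $\nu$ is

$$c_\nu=nD_{KL}(\rho_\nu\|\rho)+Nc .$$

**Lemma 1.** *Given a mediator, a protocol, a prior, and a measurable choice $\pi\mapsto\nu_\pi\in\mathcal N$,*

$$\mathbb E\exp\Big(\sum_{i,j}\log\frac{d\nu_\Pi}{d\mu}(Z_{i,j})-c_{\nu_\Pi}-\kappa\,\imath\Big)\le1 .$$

**Lemma 2.** *The following mediators exist.*

*a) For any $\kappa\in(0,1/2]$, the family $\{|u|\le\kappa/2\}$ has a mediator with $c_\nu\le\frac{2n}\kappa\int u^2d\mu$.*

*b) Let $0<\gamma\le1/16$, $L\ge8$ and $\kappa=16\gamma/\log L$. The family $\{|u|\le\gamma\}$ has a mediator with $c_\nu\le n\gamma L^3+16N\gamma^2$.*

Let $0<\lambda\le1/6$. For a transcript $\pi$ with output $w$, set

$$f=\mathcal L(w)-\ell(\cdot,w),\qquad \frac{d\nu_\pi}{d\mu}=1+u=\frac{e^{\lambda f}}{\int e^{\lambda f}d\mu}.$$

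The function $f$ is centered and takes values in an interval of length one. Hence $1+u\in[e^{-\lambda},e^\lambda]$ and $1\le\int e^{\lambda f}d\mu\le e^{\lambda^2\sigma^2(w)}$. The map $y\mapsto e^{\lambda y}$ is $\lambda e^\lambda$-Lipschitz on $[-1,1]$. Therefore

$$|u|\le\tfrac32\lambda,\qquad\int u^2d\mu\le\tfrac32\lambda^2\sigma^2(w),\qquad\sum_{i,j}\log\frac{d\nu_\pi}{d\mu}(Z_{i,j})\ge\lambda N\operatorname{gen}(S,w)-\lambda^2N\sigma^2(w).\tag{5}$$

**Part i.** Since $\kappa\ge3\lambda$, Lemma 2 a) applies. Since $\kappa\ge1/(2K)$, the cost is at most $6\lambda^2N\sigma^2(w)$. Lemma 1 and (5) give the claim.

**Part ii.** Let $A=R+\log(1/\delta)$. Use part i), Markov's inequality, $\sigma^2\le1/4$ and $\kappa\le3\lambda+1/K$. With probability at least $1-\delta$,

$$\operatorname{gen}\le\frac{7\lambda}4+\frac A{\lambda N}+\frac{3R}n .$$

Take $\lambda=\frac12\sqrt{A/N}$. If this exceeds $1/6$, then $3\sqrt{A/N}>1$ and the claim is trivial.

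**Part iii.** If $\zeta<8^6$, then $R/n=\zeta/K\le8^3\Delta$, so part ii) suffices. The claim is also trivial if $\log(1/\delta)>N$. Otherwise take

$$L=\zeta^{1/6},\qquad\gamma=\tfrac1{16}\sqrt{\log(1/\delta)/N},\qquad\lambda=\gamma/2 .$$

Lemma 2 b), Lemma 1 and (5) show that, with probability at least $1-\delta$,

$$\lambda N\operatorname{gen}\le\frac{\lambda^2N}4+n\gamma L^3+16N\gamma^2+\frac{16\gamma KR}{\log L}+\log(1/\delta).$$

Dividing by $\lambda N$ gives

$$\operatorname{gen}\le35\sqrt{\frac{\log(1/\delta)}N}+\frac{2\sqrt\zeta}K+\frac{192\,\zeta}{K\log\zeta},$$

which proves the claim. ∎

### A.2 Proof of Theorem 2

Define

$$a_i(\pi)=\mathbb E[g_i(\pi,S_i)],\qquad b_{i,j}(\pi,z)=\mathbb E[g_i(\pi,S_i)\mid Z_{i,j}=z],$$

where the second expectation integrates over the other $n-1$ samples. By (2), $\Pi$ has density $\prod_ia_i$. Also, $\Lambda_{i,j}=b_{i,j}/a_i$ is the density of $(\Pi,Z_{i,j})$ with respect to $P_\Pi\otimes\mu$.

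Let $P'$, with expectation $\mathbb E'$, be the law under which $\Pi\sim P_\Pi$, $Z\sim\mu$ and a uniform index $J\in[n]$ are independent. Write $\Lambda_i=\Lambda_{i,J}(\Pi,Z)$ and $H=\sum_i(\Lambda_i-1)$. Then $\mathbb E'H=0$, and

$$K\,|\mathbb E[\operatorname{gen}]|=|\mathbb E'[\ell(Z,\overline W)H]|\le\mathbb E'H_+ .\tag{6}$$

We claim that

$$\mathbb E'\prod_{i\in A}\Lambda_i=1\quad\text{for every }A\subseteq[K].\tag{7}$$

For fixed $z$ and $j$, consider the function $\prod_{i\in A}b_{i,j}(\pi,z)\prod_{i\notin A}a_i(\pi)$. By (2), it is the density of the transcript when every client in $A$ has its $j$-th sample replaced by $z$. It therefore integrates to one. Transcripts with some $a_i(\pi)=0$ contribute nothing after integration over $z$, because then $b_{i,j}(\pi,\cdot)=0$ $\mu$-almost everywhere. This proves (7).

For $0<\alpha\le1/2$, put

$$Y=\sum_i\log\big(1+\alpha(\Lambda_i-1)\big),\qquad\Psi=\sum_i\psi\big(\alpha(\Lambda_i-1)\big),\qquad D_\alpha=\mathbb E'\Psi .$$

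Then $\alpha H=Y+\Psi$. Expanding the product and using (7) gives $\mathbb E'e^Y=1$. So $e^YP'$ is a probability measure, and

$$D_{KL}(P'\|e^YP')=-\mathbb E'Y=D_\alpha .$$

The total variation distance between these two measures is $\mathbb E'(e^Y-1)_+$, which is at least $\mathbb E'Y_+$. Pinsker's inequality and (6) yield

$$K\,|\mathbb E[\operatorname{gen}]|\le\frac1\alpha\Big(\min\big\{1,\sqrt{D_\alpha/2}\big\}+D_\alpha\Big).\tag{8}$$

**Part i.** Since the samples are independent,

$$\sum_i\mathbb E'\phi(\Lambda_i)=\frac1n\sum_{i,j}I(Z_{i,j};\Pi)\le\frac{I(S;\Pi)}n\le\zeta .$$

The functions $\psi((x-1)/2)$ and $\phi(x)/4$ vanish at $x=1$, as do their derivatives. Their second derivatives satisfy $(1+x)^{-2}\le1/(4x)$. Hence $D_{1/2}\le\zeta/4$, and (8) gives

$$K|\mathbb E[\operatorname{gen}]|\le\sqrt{\zeta/2}+\zeta/2 .$$

This is the first bound. It implies the second when $\zeta\le1$.

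For $\zeta>1$ we use

$$\psi(\alpha y)\le\frac{2\alpha}{\log(1+1/\alpha)}\,\phi(1+y),\qquad y\ge-1.\tag{9}$$

For $y\le0$, this follows from $\psi(\alpha y)\le\alpha^2y^2$, $\phi(1+y)\ge y^2/2$ and $\alpha\log(1+1/\alpha)\le1$.

For $y>0$, the inequality $\log(1+y)\ge2y/(2+y)$ gives $\phi(1+y)\ge\frac y2\log(1+y)$. If $y\ge1/\alpha$, combine this with $\psi(\alpha y)\le\alpha y$. If $y<1/\alpha$, combine it with $\psi(\alpha y)\le\alpha^2y^2$ and the fact that $y/\log(1+y)$ is increasing. This proves (9).

Now take $1/\alpha=2+\sqrt\zeta$. Then (8) and (9) give

$$K|\mathbb E[\operatorname{gen}]|\le2+\sqrt\zeta+\frac{2\zeta}{\log(3+\sqrt\zeta)}\le3\sqrt\zeta+\frac{4\zeta}{\log(e+\zeta)}\le4K\Delta .$$

**Part ii.** Fix $(i,j)$, with supersample pair $(Z,Z')$ and selection bit $U_{i,j}$. Put $\Lambda=\Lambda_{i,j}(\Pi,Z)$ and $\Lambda'=\Lambda_{i,j}(\Pi,Z')$. With expectations under $P_\Pi\otimes\mu^{\otimes2}$,

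$$I(U_{i,j};\Pi,Z,Z')=\mathbb E\left[\frac{\Lambda+\Lambda'}2\,\mathrm{kl}\Big(\frac{\Lambda}{\Lambda+\Lambda'}\Big\|\frac12\Big)\right]\ge\mathbb E\frac{(\Lambda-\Lambda')^2}{4(\Lambda+\Lambda')}\ge\mathbb E\frac{(\Lambda-1)^2}{4(\Lambda+1)}\ge\frac12\,\mathbb E\,\psi\Big(\frac{\Lambda-1}2\Big).$$

The three inequalities use, in order, Pinsker's inequality, Jensen's inequality with $\mathbb E[\Lambda'\mid\Pi,Z]=1$, and $\psi(y)\le y^2/(1+y)$.

The bits are independent of each other and of $\tilde S$. So the left sides sum over $(i,j)$ to at most $I(\mathbf U;\Pi\mid\tilde S)\le KR$. Thus $D_{1/2}\le2\zeta$, and (8) gives the claim. ∎

### A.3 Proof of Theorem 3

**Part i.** Let $\mu$ be uniform on $[d]$, and let $\ell(z,w)=\mathbb 1\{w_z=0\}$ for $w\in\mathbb R^d$. For $y\in[0,K]$, set $a=1/(K+1)$ and $a'=(1+y)a$.

Client $i$ sends $W_i\in\{0,1\}^d$, whose coordinates are independent given $S_i$. Coordinate $z$ has mean $a'$ if $z$ occurs in $S_i$, and mean $a$ otherwise. The server averages the $W_i$.

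Comparing with the prior $\mathrm{Bernoulli}(a)^{\otimes dK}$ gives $I(S;\Pi)\le nK\,\mathrm{kl}(a'\|a)$. Moreover,

$$K\,\mathrm{kl}(a'\|a)=Ka\,\phi(1+y)+K(1-a)\,\phi(1-y/K)\le y\log(1+y)+\frac{y^2}K\le3y\log(1+y).$$

The last step uses $y/K\le\min(y,1)\le\log(1+y)/\log2$.

Choose $y=K\min\{1,\Delta/6\}$. Then $y\le\sqrt\zeta/3$ or $y\le\zeta/(3\log(e+\zeta))$. In either case $3y\log(1+y)\le\zeta$, so $I(S;\Pi)\le KR$.

Let $\bar a$ be the unconditional mean of a coordinate of $W_i$. The expected population risk is $(1-\bar a)^K$, and the expected empirical risk is $(1-a')(1-\bar a)^{K-1}$. As $d\to\infty$ we have $\bar a\to a$, so

$$\mathbb E[\operatorname{gen}]\longrightarrow(a'-a)(1-a)^{K-1}=\frac yK\Big(\frac K{K+1}\Big)^K\ge\frac y{eK}.$$

Since $6e<17$, a large finite $d$ suffices.

**Part ii.** Let only client 1 speak, using the same construction with $a=1/2$ and $a'=(1+y)/2$. Choose $y>0$ so that $\mathrm{kl}(a'\|a)=\zeta$. Then $I(S;\Pi)\le KR$ and $y=(1+o(1))\sqrt{2\zeta}$.

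The other datasets are independent of the output and contribute zero in expectation. As $d\to\infty$, the expected generalization error tends to $y/(2K)=(1+o(1))\sqrt{R/(2nK)}$.

**Part iii.** First suppose $\zeta\ge2$. Let $k\le K$ be the largest integer with $k\log(2ek)\le\zeta$, and let $\mu$ be uniform on $[2kn]$. Each of the first $k$ clients sends the set of its samples. There are at most $(2ek)^n$ such sets, so the protocol has length at most $KR$.

Let the loss be zero on the union of these sets and one elsewhere. The population risk is at least $1/2$, and the speaking clients have empirical risk zero. Hence $\mathbb E[\operatorname{gen}]\ge k/(2K)$. By maximality, either $k=K$ or $k$ is at least a constant times $\zeta/\log(e+\zeta)$. For $\zeta\ge2$, the latter quantity is at least a constant times $K\Delta$.

Now suppose $\zeta<2$. Let $b=\min\{n,\lfloor KR/\log2\rfloor\}$, so that $b\ge KR/2$. Let $\mu$ be uniform on $[b]\times\{-1,+1\}$. Client 1 sends a majority label for each of the $b$ cells. The resulting classifier has population 0-1 risk $1/2$.

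Let $\Sigma$ be the sum of client 1's labels in one cell. Then $\mathbb E\Sigma^2=n/b$ and $\mathbb E\Sigma^4\le4(n/b)^2$. Hölder's inequality gives $\mathbb E|\Sigma|\ge\frac12\sqrt{n/b}$. Therefore

$$\mathbb E[\operatorname{gen}]=\frac b{2nK}\,\mathbb E|\Sigma|\ge\frac1{4K}\sqrt{\zeta/2},$$

which is at least a constant times $\Delta$. ∎

### A.4 Proof of Theorem 4

We use the Gaussian perturbation argument for margins of [27]. Consider the protocol in which client $i$ sends $\hat W_i=W_i+V_i/\sqrt{2R}$, with independent standard Gaussian vectors $V_i$. Comparison with a centered Gaussian prior gives

$$I(S;\hat W_1,\dots,\hat W_K)\le\sum_iR\,\mathbb E\|W_i\|^2\le KR .$$

Let $\hat f$ be the score built from the $\hat W_i$, and let $\hat\ell=\mathbb 1\{y\hat f(x)<\theta/2\}$. For fixed $x$ and $W_1,\dots,W_K$, the arguments of $F$ receive independent Gaussian perturbations of variance at most $B^2/(2R)$. So the probability that $|\hat f(x)-f(x)|>\theta/2$ is at most $2Ke^{-R\theta^2/(4B^2)}$ in case i), and at most $2e^{-KR\theta^2/(4B^2)}$ in case ii). With the stated values of $R$, both equal $1/N$. Thus

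$$\mathbb 1\{yf(x)<0\}-\frac1N\le\mathbb E_V[\hat\ell]\le\mathbb 1\{yf(x)<\theta\}+\frac1N .$$

It follows that $\mathbb E[\operatorname{gen}_\theta]$ exceeds the expected generalization error of the noisy protocol under $\hat\ell$ by at most $2/N$. Theorem 2 i) completes the proof. ∎

### A.5 Proof of Theorem 5

Regard each of the $Km$ mini-batches as a client, and each $M_t$ as a message sent by the mini-batch used at step $t$. This is a protocol on the same $N$ samples.

Given $S$ and the past, $M_t$ is Gaussian with mean $w_t-\eta_tG_t$ and covariance $(2\eta_t/\beta_t)\mathrm I$. Compare it with the Gaussian in which $G_t$ is replaced by its conditional mean given the past. This gives

$$I(S;M_t\mid\omega,M_1,\dots,M_{t-1})\le\beta_t\eta_tv_t/4 .$$

By the chain rule, $\varepsilon_0^2\le\mathcal E$. Apply Theorem 2 i) with $Km$ clients. ∎

### A.6 Proof of Lemma 1

**Step 1: tensorization.** We show that, for positive $g$ on $\mathcal Z^n$ bounded away from $0$ and $\infty$,

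$$\int\log(\mathsf T^{\otimes n}g)\,d\rho_\nu^{\otimes n}\ge\log\|g\|_{q,\nu^{\otimes n}}-nc.\tag{10}$$

The case $n=1$ is (4). For $n>1$, fix $U'\in\mathcal U^{n-1}$ and define

$$G(z_1)=\big(\mathsf T^{\otimes(n-1)}g(z_1,\cdot)\big)(U'),\qquad h(z')=\|g(\cdot,z')\|_{q,\nu}.$$

By (4), the integral in (10) over the first coordinate is at least $\log\|G\|_{q,\nu}-c$. Since $0<q<1$, the reverse Minkowski inequality gives $\|G\|_{q,\nu}\ge(\mathsf T^{\otimes(n-1)}h)(U')$. Integrate over $U'$ and apply the induction hypothesis to $h$. As $\|h\|_{q,\nu^{\otimes(n-1)}}=\|g\|_{q,\nu^{\otimes n}}$, this proves (10).

**Step 2: one coupling for all $\nu$.** Define a law $\tilde P$ on $\mathcal Z^N$, with expectation $\tilde{\mathbb E}$, as follows. Draw $U_1,\dots,U_n$ independently from $\rho$. Given these, draw all $Z_{i,j}$ independently, with $Z_{i,j}\sim\mathsf T(\cdot\mid U_j)$. This law does not depend on $\nu$.

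For $g_1,\dots,g_K$ as in Step 1, the Donsker–Varadhan inequality and (10) give

$$\begin{aligned}\log\tilde{\mathbb E}\prod_ig_i(S_i)&=\log\int\prod_i\mathsf T^{\otimes n}g_i\,d\rho^{\otimes n}\\&\ge\sum_i\int\log(\mathsf T^{\otimes n}g_i)\,d\rho_\nu^{\otimes n}-nD_{KL}(\rho_\nu\|\rho)\\&\ge\sum_i\log\|g_i\|_{q,\nu^{\otimes n}}-c_\nu .\end{aligned}$$

The divergence appears once here, although there are $K$ factors. Since $q\le1$ and $c_\nu\ge0$, we obtain

$$e^{-c_\nu}\,\mathbb E_{S\sim\nu^{\otimes N}}\Big[\prod_ig_i(S_i)^q\Big]\le\Big(\tilde{\mathbb E}\prod_ig_i(S_i)\Big)^q.\tag{11}$$

This extends to all nonnegative $g_i$. Indeed, apply it to $\min(g_i,M)+\epsilon$, let $\epsilon\to0$ by dominated convergence, and let $M\to\infty$ by monotone convergence.

**Step 3: integration over transcripts.** Let $\tilde p(\pi)=\tilde{\mathbb E}\,p(\pi\mid S)$. Since $p(\cdot\mid s)$ is a probability density for every $s$, we have $\int\tilde p\,d\xi=1$.

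For each $\pi$, apply (11) to the factors in (2), with $\nu=\nu_\pi$. The expectation in the lemma equals

$$\int Q(\pi)^\kappa\,e^{-c_{\nu_\pi}}\,\mathbb E_{S\sim\nu_\pi^{\otimes N}}\big[p(\pi\mid S)^q\big]\,\xi(d\pi)\le\int Q^\kappa\,\tilde p^{\,1-\kappa}\,d\xi\le1,$$

where the last step is Hölder's inequality. ∎

### A.7 Proof of Lemma 2

Both mediators come from one construction. Choose an integer $k\ge1$ and numbers $\alpha>0$ and $a\in(0,1]$ with $\alpha k\le1/2$. Put $\gamma=\alpha ka$ and $\mathcal U=(\mathcal Z\cup\{\star\})^k$, where $\star$ is a new symbol. With the convention $g(\star)=\int g\,d\mu$, define

$$\mathsf Tg(U)=(1-\alpha k)\int g\,d\mu+\alpha\sum_{l\in[k]}g(U^{(l)}).$$

For $\nu=(1+u)\mu$ with $|u|\le\gamma$, let

$$\rho_\nu=\big((1-a)\delta_\star+a(1+u/\gamma)\mu\big)^{\otimes k},\qquad\rho=\rho_\mu .$$

Since $\phi(x)\le(x-1)^2$,

$$D_{KL}(\rho_\nu\|\rho)\le\frac{ka}{\gamma^2}\int u^2d\mu.\tag{12}$$

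To check (4), we may rescale $g$ so that $\int g\,d\mu=1$. Then $\mathsf Tg=1+X$, where $X=\alpha\sum_l(g(U^{(l)})-1)\ge-1/2$. All expectations below are under $\rho_\nu$. We have $\mathbb EX=\int u(g-1)\,d\mu$, so

$$\int\log(\mathsf Tg)\,d\rho_\nu=\int u(g-1)\,d\mu-\mathbb E\psi(X).$$

Let $r(x)=x-1-(x^q-1)/q$. Then $r(1)=r'(1)=0$, $r'(x)=1-x^{-\kappa}$ and $r''(x)=\kappa x^{-1-\kappa}$. The inequality $\log y\le y-1$ gives

$$\log\|g\|_{q,\nu}\le\int\frac{g^q-1}q\,d\nu=\int u(g-1)\,d\mu-\int(1+u)\,r(g)\,d\mu .$$

Hence (4) follows from

$$\mathbb E\psi(X)\le\int(1+u)\,r(g)\,d\mu+c.\tag{13}$$

**Part a.** Take $k=1$, $\alpha=1/2$ and $a=2\kappa$, so that $\gamma=\kappa$. Then

$$\mathbb E\psi(X)=\int2(\kappa+u)\,\psi\Big(\frac{g-1}2\Big)d\mu .$$

We have $(1+x)^2\ge3x^{1+\kappa}$ for all $x>0$. For $x\le1$, this follows from $(1+x)^2\ge4x$. For $x\ge1$, it follows from $\kappa\le1/2$ and the AM–GM bound $1+x\ge4(x/3)^{3/4}$.

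Comparing second derivatives now gives $r(x)\ge3\kappa\,\psi((x-1)/2)$. Also, $2(\kappa+u)\le3\kappa(1+u)$ whenever $u\le\kappa/2$. So (13) holds with $c=0$, and (12) gives the stated cost.

**Part b.** Take $\alpha=L^{-3}$, $k=\lceil\gamma/\alpha\rceil$ and $a=\gamma/(\alpha k)$. Then $\alpha k\le\gamma+\alpha\le1/2$, and (12) gives $D_{KL}(\rho_\nu\|\rho)\le ka=\gamma L^3$.

Let $\bar g=\min(g,L)$ with $\bar g(\star)=1$, and let $\bar X=\alpha\sum_l(\bar g(U^{(l)})-1)$. Since $-1/2\le\bar X\le X$ and $\psi'\le1$,

$$\psi(X)\le\bar X^2+(X-\bar X).$$

The terms of $\bar X$ are independent, and $1+u/\gamma\le2$. Therefore

$$\mathbb E[X-\bar X]\le2\gamma\int(g-L)_+\,d\mu,\qquad\operatorname{Var}(\bar X)\le2\gamma\alpha\int(\bar g-1)^2d\mu,\qquad|\mathbb E\bar X|\le2\gamma\int|g-1|\,d\mu\le4\gamma .$$

On the other hand, $r'(L)=1-e^{-16\gamma}\ge8\gamma$. On $(0,L]$ we have $r''\ge\kappa L^{-2}\ge16\gamma\alpha$. Hence

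$$r(g)\ge8\gamma\alpha(\bar g-1)^2+8\gamma(g-L)_+ .$$

Combining these bounds gives $\mathbb E\psi(X)\le\frac14\int r(g)\,d\mu+16\gamma^2$. Since $1+u\ge1/4$, inequality (13) holds with $c=16\gamma^2$. ∎
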